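# The accuracy attainable in polynomial time in the Gaussian single index model with a Hölder link

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the link of a single index model is not smooth, the index can often be estimated faster than the root-$n$ rate. We study how much of this accuracy an efficient algorithm can attain. We assume standard Gaussian predictors and errors, a bounded Hölder link $f$, and an $s$-sparse unit index whose first coordinate is at least $1/2$. We define the information $I_f(r)$ of the link blurred at scale $r$, and let $N_f(\delta)$ be the maximum of $1/\{r^2I_f(r)\}$ over the scales $r\ge\delta$. For a known link, a polynomial-time algorithm attains accuracy $\delta$ from $sN_f(\delta)$ observations, up to logarithmic factors. Conversely, under the subexponential learning with errors hypothesis, and for $s$ above a power of $\log(np)$, every polynomial-time method needs $N_f(\delta)$ observations, up to a power of $s\log(np)$. This holds separately for each nonconstant link, periodic or not, and it also applies to variable selection. For an unknown link we prove corresponding upper and lower bounds over classes defined by the information profile. For $p\ge 2s^2$, an unconditional statistical query bound recovers the factor $s$. In particular, there are links for which a consistent estimator is easy to compute, while the optimal rate cannot be attained in polynomial time under the same hypothesis.

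**MSC subject classifications:** Primary 62G08; secondary 62H12, 68Q17.

**Keywords and phrases:** Single index model, variable selection, smoothed information, learning with errors, computational lower bound.

## 1. Introduction

Let a scalar response $Y$ depend on a vector $X$ of $p$ predictors through

$$Y=f(X^T\theta_0)+\varepsilon. \tag{1}$$

The index $\theta_0$ has at most $s$ nonzero coordinates. We wish to estimate it, and to identify these coordinates, from $n$ independent observations.

For smooth links and fixed $p$, root-$n$ estimators can be built from average derivatives [12, 13], from splines [20], or from conditional moments [14]. For large $p$, Neykov, Lin and Liu [17] gave efficient selection methods with optimal sample size in a class of Gaussian models. Cheng, Zeng and Zhu [5] combined splines with a concave penalty in their BS-SIM method. Given one predictor known to be relevant, they showed that some local minimizer is root-$n$ consistent. They also remarked that better selection properties come with a harder computation.

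The first simulation model of [5] suggests a sharper form of this issue. Its link $t+4\sqrt{|t+1|}$ has a cusp and infinite Fisher information, so root-$n$ is no longer the benchmark. Rougher links allow polynomially faster rates, as in change-plane estimation [16]. However, a fine feature of the link is visible only along directions very close to $\theta_0$. It is not clear which features an efficient algorithm can use.

Existing computational theory answers other questions. The generative exponent of Damian et al. [7], and its sparse version in [4], describe the cost of finding a direction correlated with $\theta_0$. That step is free when a predictor with a sizeable coefficient is known. When $n$ is proportional to $p$, Barbier et al. [1] showed that message passing can stop at a suboptimal fixed point, and this is conjectured to reflect a barrier for all efficient algorithms. Lower bounds against all efficient algorithms have been derived from lattice problems [3, 11, 19]. For model (1), these arguments rely on a periodic link.

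In this paper we obtain a lower bound of the last kind for every nonconstant bounded Hölder link, together with an algorithm that matches it up to a power of $s\log(np)$. We work with standard Gaussian predictors and errors, and with $\theta_{0,1}\ge1/2$. The quantity $r^2I_f(r)$, defined in Section 2, measures the information at scale $r$. Up to the stated factor, the sample sizes needed for accuracy $\delta$ with a known link are

$$
\underbrace{\Big(\int_0^\delta r^2I_f(r)\,\frac{dr}{r}\Big)^{-1}}_{\text{unlimited computation}}
\qquad\text{and}\qquad
\underbrace{\Big(\min_{\delta\le r\le \sqrt3/2} r^2I_f(r)\Big)^{-1}}_{\text{polynomial time}}. \tag{2}
$$

The first expression comes from classical arguments. The second is the main result. Its lower bound assumes that learning with errors (LWE) is subexponentially hard and that $s$ exceeds a power of $\log(np)$. Thus unlimited computation adds up the information at all scales finer than $\delta$, whereas an efficient method is limited by the least informative scale coarser than $\delta$.

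The main new step is to represent the conditional law of $Y$, locally in the index, as a mixture of periodic laws with a random period. This allows an LWE instance to be embedded in a prescribed link that has no periodic structure.

Section 2 defines the information profile and the algorithm. Section 3 states the results, including those for an unknown link. Section 4 compares the two expressions in (2), and Section 5 concludes. The proofs of the theorems are in the Supplementary Material that follows.

## 2. Methods

### 2.1. Setting and smoothed information

Fix $\alpha\in(0,1)$ and $B\ge1$, and let $2\le s\le p$. We assume the following throughout.

**(A1)** $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.

**(A2)** $\theta_0\in\Theta=\{\theta:\|\theta\|_2=1,\ \|\theta\|_0\le s,\ \theta_1\ge1/2\}$.

**(A3)** $f\in\mathcal H$, the set of functions with $|f|\le B$ and $|f(x)-f(x')|\le B|x-x'|^\alpha$.

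The numbers $s,\alpha,B$ are known. Put

$$L=\log(np),\qquad K=\lceil1/\alpha\rceil-1,\qquad r_0=\sqrt3/2.$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $B$. We assume that $np$ exceeds such a constant, and we consider accuracies $(np)^{-1/\alpha}\le\delta\le1/8$.

A procedure *estimates at level $\delta$* if, for every $\theta_0\in\Theta$, it returns a unit vector with $\sin\angle(\hat\theta,\theta_0)\le\delta$ with probability at least $2/3$. It *selects at level $\delta$* if, with the same probability, it returns the support of every $\theta_0\in\Theta$ whose nonzero coordinates have size at least $3\delta$. Thresholding at $3\delta/2$ turns estimation into selection.

Let $\xi\sim N(0,1)$, let $\varphi_r$ be the $N(0,r^2)$ density, and write $\varphi=\varphi_1$ and $S_rg=g*\varphi_r$. Let $h_l$ be the orthonormal Hermite polynomials, and put $c_{kl}=E\{f(\xi)^kh_l(\xi)\}$. Define

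$$
I_f(r)=\sum_{k=1}^K E\Big\{(S_rf^k)'\big(\sqrt{1-r^2}\,\xi\big)^2\Big\}
=\sum_{k=1}^K\sum_{l\ge1}l\,c_{kl}^2(1-r^2)^{l-1}. \tag{3}
$$

The equality follows from the addition formula

$$
h_l\big(\sqrt{1-r^2}\,x+ry\big)=\sum_{j=0}^l\binom lj^{1/2}(1-r^2)^{(l-j)/2}r^j\,h_{l-j}(x)h_j(y). \tag{4}
$$

For $\alpha\ge1/2$ we have $K=1$, and $I_f(r)$ is the Fisher information of the blurred link. For smaller $\alpha$, the powers of $f$ account for information that blurring moves into higher conditional moments. Smoothed Fisher information was used for location estimation by Gupta et al. [10].

The function $I_f$ is nonincreasing, and (A3) gives $r^2I_f(r)\lesssim r^{2\alpha}$. The two sample sizes of interest are

$$
N_f(\delta)=\max_{\delta\le r\le r_0}\frac1{r^2I_f(r)},\qquad
N_f^\circ(\delta)=\max_{\delta\le r\le r_0}\ \min_{r\le\rho\le r_0}\frac{1+r\rho^{-3/2}}{r^2I_f(\rho)}. \tag{5}
$$

### 2.2. Refinement algorithm

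The algorithm iterates a weighted average derivative estimator, in the spirit of [12, 13]. Let $\tilde\theta$ be the current unit vector, $T=X^T\tilde\theta$ and $\tilde c=\tilde\theta^T\theta_0$. The variable $Z_k=\sqrt{k!}\,h_k(Y)$ satisfies $E(Z_k\mid X)=f(X^T\theta_0)^k$ and $E(Z_k^2\mid X)\le C$ for $k\le K$.

For a polynomial $w=\sum_l w_lh_l$, put $\|w\|^2=\sum_l w_l^2$ and

$$u=E\{Z_kw(T)(X-T\tilde\theta)\},\qquad u_0=E\{Z_k(Tw(T)-w'(T))\}.$$

Formula (4) and the relation $xh_{l-1}-h_{l-1}'=\sqrt l\,h_l$ give

$$u+u_0\tilde\theta=\mu(w)\theta_0,\qquad \mu(w)=\sum_{l\ge1}\sqrt l\,c_{kl}\,\tilde c^{\,l-1}w_{l-1}. \tag{6}$$

Split the sample into $2\lceil\alpha^{-1}\log_2(np)\rceil+2$ batches of size $n_1\asymp n/L$. For sufficiently large constants $C_1,C_2$, put

$$D(r)=\lceil C_1L/r^2\rceil,\qquad \eta=C_2L\sqrt{s/n_1}.$$

**Algorithm 1.**

1. Set $\tilde\theta=(1,0,\ldots,0)^T$ and $r=r_0$.
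2. Using a fresh batch, form the list of pairs $(k,w)$ in Section 2.3. Discard zero polynomials.
3. On another fresh batch, estimate $u_0$ and each coordinate of $u$ by a median of $\lceil CL\rceil$ block means. Let $v_w$ retain the $s$ coordinates of $\hat u+\hat u_0\tilde\theta$ that are largest in absolute value.
4. Choose the pair maximizing $R=\|v_w\|_2/\|w\|$. If the list is empty or $R<2\eta/r$, return $\tilde\theta$.
5. Replace $\tilde\theta$ by $\pm v_w/\|v_w\|_2$, choosing the sign that makes an acute angle with the previous value. Halve $r$. Return $\tilde\theta$ if $r<(np)^{-1/\alpha}$, and otherwise go to Step 2.

### 2.3. Choice of the weights

If the link is known, its coefficients $c_{kl}$ are supplied to the algorithm. For each $k\le K$, the list contains

$$w=\sum_{l=1}^{D(r)}\sqrt l\,c_{kl}(1-r^2)^{(l-1)/2}h_{l-1}. \tag{7}$$

If the link is unknown, then for each $k\le K$ and $D\le D(r)$ the list contains

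$$\hat w=\sum_{l=1}^{D}\sqrt l\,\Big\{\frac1{n_1}\sum_i Z_{k,i}\,h_l(T_i)\,1(|T_i|\le L)\Big\}h_{l-1}. \tag{8}$$

The degree $D$ plays the part of the number of knots in [5], and Step 4 chooses it from the data. Both versions use a number of arithmetic operations polynomial in $n$ and $p$. Neither needs $\delta$ as an input.

## 3. Theoretical properties

The lower bounds need one more condition. It holds for any nonconstant link once $B$ is large enough.

**(A4)** $I_f(r_0)\ge1/B$.

### 3.1. Estimation and selection

**Theorem 1.** *Assume (A1)–(A3). Algorithm 1 estimates at level $\delta$, and after thresholding selects at level $\delta$, in each of the following cases.*

*(a) The link is known and $n\ge CsL^3N_f(\delta)$.*

*(b) The link is unknown and*

$$n\ge L^C\max_{\delta\le r\le r_0}\ \min_{r\le\rho\le r_0}\frac{s+\sqrt s\,r\rho^{-3/2}}{r^2I_f(\rho)}. \tag{9}$$

*In particular, $n\ge sL^CN_f^\circ(\delta)$ suffices for an unknown link. If $\delta\ge1/s$, then $n\ge 2sL^CN_f(\delta)$ suffices.*

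The second term in (9) is the cost of estimating the derivative of the link. In regular shift models, a cost of this kind appears as a second-order term [6].

### 3.2. Intuition and notation for the lower bounds

In the LWE problem with a binary secret $z\in\{0,1\}^d$, one observes

$$(A_i,b_i),\qquad b_i=A_i^Tz+e_i \pmod 1,$$

where the $A_i$ are independent and uniform on $[0,1)^d$ and the errors $e_i$ are small. By a circuit we mean a randomized circuit that reads its real inputs to finite precision.

**Hypothesis (LWE).** *There is $\kappa>0$ such that, for all large $d$, no circuit of size $2^{d^\kappa}$ recovers $z$ with probability at least $2^{-d^\kappa}$ for all $z$ and all errors satisfying $|e_i|\le2^{-d^\kappa}$.*

This is a form of the standard subexponential LWE assumption. See [18] for the connection with worst-case lattice problems, and [2, 15] for binary secrets. Our reductions do not use those results.

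By a lifting argument of the kind used in [11], an LWE sample provides a Gaussian predictor together with its index modulo a period $\Delta$ of our choice. This is enough to simulate $Y$ when $f$ has period $\Delta$.

For a general, rapidly decaying function $F$, write

$$\sum_{j\in\mathbb Z}F(u+j\Delta)=F(u)+\sum_{j\ne0}F(u+j\Delta).$$

The left side depends only on $u$ modulo $\Delta$. Now draw $\Delta$ at random for each observation. Averaging over $\Delta$ blurs every term with $j\ne0$ and leaves $F(u)$ unchanged. We apply this to a centered and windowed version of the conditional density of $Y$. When $r^2I_f(r)$ is small, the blurred terms cannot be detected, while all the fine structure of the link is reproduced.

### 3.3. Lower bounds

**Theorem 2.** *Assume (A1)–(A4) and $n\le N_f(\delta)/(sL)^C$. Suppose that a circuit of size $\tau$, which may depend on $f$, estimates or selects at level $\delta$.*

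*Then a circuit of size polynomial in $\tau,n,p$ solves LWE in dimension $d=s-1$ from $n$ samples. It succeeds with probability at least $1/(2s)$, for every secret and all errors satisfying $|e_i|\le(np)^{-C}$.*

*Consequently, under Hypothesis (LWE) and if $L=o(s^\kappa)$, no circuits of size polynomial in $np$ estimate or select at level $\delta$ with this sample size.*

For an unknown link, consider the links that have nearly as much information as $f$ at every relevant scale:

$$\mathcal C(f)=\{g\in\mathcal H: I_g(\rho)\ge L^{-6}I_f(\rho)\text{ for all }\delta\le\rho\le r_0\}.$$

By Theorem 1, one algorithm works throughout $\mathcal C(f)$ when $n\ge sL^CN_f^\circ(\delta)$.

**Theorem 3.** *Assume (A1)–(A4) and $n\le N_f^\circ(\delta)/(sL)^C$. The conclusions of Theorem 2 hold for circuits that estimate, or that select, at level $\delta$ for every link in $\mathcal C(f)$.*

Under (A4), both quantities in (5) lie between $c\delta^{-2\alpha}$ and $C\delta^{-2}$. Consider the regime

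$$\delta\to0,\qquad p\le\delta^{-O(1)},\qquad s=\delta^{-o(1)},\qquad \log(1/\delta)=o(s^\kappa). \tag{10}$$

There the upper and lower bounds differ by a factor $\delta^{-o(1)}$. Under Hypothesis (LWE), they therefore determine the exponent of the polynomial-time sample size, for both known and unknown links.

When $s$ is large, the factor $(sL)^C$ matters, and Theorems 2 and 3 can be vacuous. We recover the dependence on $s$ in the statistical query model [9]. Given a function of $(X,Y)$ with values in $[0,1]$ and mean $\pi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

**Theorem 4.** *Assume (A1)–(A4) and $p\ge2s^2$. Let $m$ be an integer with $1\le m\le(s-1)/4$, and suppose that $n\le c\,sN_f(\delta)/m$. Any algorithm that estimates at level $\delta$ from $\mathrm{VSTAT}(n)$ needs at least $c\,(p/2)^{(m+1)/2}/n$ queries, even if it knows $f$.*

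This threshold agrees with Theorem 1(a) up to the factor $mL^3$. For $\delta\ge1/s$ it also agrees, up to $mL^C$, with the sample size attained without knowing the link.

## 4. Examples

We first justify the left side of (2). For independent standard normal $T$ and $\xi$, put

$$\omega_f(\delta)^2=E\,\mathrm{Var}\{f(\sqrt{1-\delta^2}\,T+\delta\xi)\mid T\}=\sum_l c_{1l}^2\{1-(1-\delta^2)^l\}.$$

Since $f$ is bounded, $\omega_{f^k}\lesssim\omega_f$ for $k\le K$. Integrating (3) therefore gives

$$\omega_f(\delta)^2\asymp\int_0^\delta rI_f(r)\,dr. \tag{11}$$

If $\sin\angle(\theta,\theta_0)\ge\delta$, then $E\{f(X^T\theta)-f(X^T\theta_0)\}^2\ge\omega_f(\delta)^2$. An $n^{-1/\alpha}$-net of $\Theta$ has logarithmic size $O(sL)$. By Bernstein's inequality and a union bound, least squares over this net has squared prediction error $O(sL/n)$ with probability at least $2/3$. So $n\ge CsL/\omega_f(\delta)^2$ suffices for a known link.

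Conversely, two indices whose angle has sine $3\delta$ have Kullback–Leibler divergence at most $n\omega_f(3\delta)^2\le9n\omega_f(\delta)^2$. So $n\gtrsim\omega_f(\delta)^{-2}$ is necessary for estimation.

**Example 1 (no gap).** Suppose that $\omega_f(\delta)\asymp\delta^\gamma$ for some $\gamma\in(0,1]$, with constants now allowed to depend on $f$. By (11) and monotonicity, $r^2I_f(r)\lesssim r^{2\gamma}$. For a small constant $a$,

$$r^2I_f(ar)\ge\int_{ar}^r xI_f(x)\,dx\gtrsim r^{2\gamma}.$$

Hence $N_f(\delta)\asymp\delta^{-2\gamma}$. Up to logarithms, Algorithm 1 needs the same sample size as the exhaustive search above.

**Example 2 (a polynomial gap).** Let $\Omega_j=2^{j!}$ and

$$f(x)=\sum_{j\ge1}\Omega_j^{-\alpha}\cos(\Omega_jx).$$

This link satisfies (A3) and (A4) for some $B$. Take $\delta=1/\Omega_j$. Parseval's identity on one period gives $\omega_f(\delta)^2\gtrsim\delta^{2\alpha}$.

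Each $f^k$ with $k\le K$ has absolutely summable Fourier coefficients. For large $j$, each of its frequencies is either at most $K\Omega_{j-1}$ or at least $\Omega_j/2$. At $r=\delta\log(1/\delta)$ we thus have $I_f(r)\lesssim\Omega_{j-1}^2=\delta^{-o(1)}$, and so $N_f(\delta)=\delta^{-2+o(1)}$.

In regime (10), along this sequence of accuracies, $\delta^{-2\alpha-o(1)}$ observations suffice with unlimited computation. Under Hypothesis (LWE), polynomial time requires $\delta^{-2+o(1)}$. These sample sizes correspond to the rates $n^{-1/(2\alpha)}$ and $n^{-1/2}$.

## 5. Conclusion

Under (A1)–(A4) and Hypothesis (LWE), the smoothed information determines the exponent of the polynomial-time sample size in regime (10). A link can be easy to fit roughly and still be hard to fit optimally, because a single uninformative scale blocks efficient access to the finer ones.

Three limitations remain. The predictors and errors are Gaussian. The bounds against all algorithms lose a power of $s$, which we recover only for statistical queries. Finally, Theorem 3 is a worst-case statement over $\mathcal C(f)$, so particular unknown links may be easier.

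## Supplementary Material: technical proofs

We call a quantity *negligible* if it is $O(e^{-cL^2})$. This property is preserved under multiplication by a fixed power of $np$.

Let $\nu$ be a finite signed measure of total mass zero, and let $|a|\le B$. The generating function of the Hermite polynomials gives

$$
\int\frac{\{\int\varphi(y-f(x))\,\nu(dx)\}^2}{\varphi(y-a)}\,dy=\sum_{k\ge1}\frac{\{\int(f-a)^k\,d\nu\}^2}{k!}. \tag{12}
$$

By the binomial formula, the terms with $k\le K$ sum to at most $C\sum_{k\le K}(\int f^k\,d\nu)^2$.

### S1. Proof of Theorem 1

We maintain the invariant $\tilde c\ge\sqrt{1-r^2}$. It holds initially by (A2).

**Accepted steps are correct.** Condition on the past and on the list of weights. The summands estimating a coordinate of $u$ have variance at most $C\|w\|^2$, since $X-T\tilde\theta$ is independent of $T$. Those estimating $u_0$ have variance at most $CD(r)\|w\|^2$.

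There are polynomially many estimates in total. By the median-of-means inequality, with probability $1-o(1)$ all of them satisfy

$$\|\hat u-u\|_\infty\lesssim\sqrt{L/n_1}\,\|w\|,\qquad |\hat u_0-u_0|\lesssim \frac{L\|w\|}{r\sqrt{n_1}}.$$

Put $\zeta=\hat u_0-u_0$. By (6),

$$\hat u+\hat u_0\tilde\theta=(\mu(w)+\zeta)\theta_0+(\hat u-u)+\zeta(\tilde\theta-\theta_0),$$

and $\|\tilde\theta-\theta_0\|_2\le2r$. On the union of the supports of $v_w$ and $\theta_0$, the vector $v_w$ is a best $s$-sparse approximation of the left side. For $C_2$ large, it follows that

$$\|v_w-(\mu(w)+\zeta)\theta_0\|_2\le2\sqrt{2s}\,\|\hat u-u\|_\infty+4r|\zeta|\le\eta\|w\|,\qquad |\zeta|\le\frac{\eta\|w\|}{r}. \tag{13}$$

If $R\ge2\eta/r$, then (13) gives $\sin\angle(v_w,\theta_0)\le r/2$. The sign in Step 5 is correct because $\arcsin r_0+\arcsin(r_0/2)<\pi/2$. So the invariant is preserved.

By (13), a step is accepted whenever some listed weight satisfies

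$$\mu(w)/\|w\|\ge4\eta/r. \tag{14}$$

It remains to verify (14) in every round with $r\ge\delta$. For $C_1$ large and $(np)^{-1/\alpha}\le\rho\le r_0$, we have

$$\sum_{l>D(\rho)}l\,c_{kl}^2(1-\rho^2)^{l-1}\le n^{-2}. \tag{15}$$

The sample size conditions make the relevant values of $I_f$ at least $C/n$, so this truncation is harmless.

**(a) Known link.** Choose the $k$ that contributes most to $I_f(r)$. For the weight (7), the invariant and (15) give

$$\mu(w)\ge\|w\|^2\ge I_f(r)/(2K).$$

Since $\eta^2\asymp sL^3/n$, inequality (14) holds when $nr^2I_f(r)\ge CsL^3$.

**(b) Unknown link.** Let $\rho\ge r$ attain the minimum in (9). Choose the $k$ that contributes most to $I_f(\rho)$, and put

$$D=D(\rho),\qquad w^*=\sum_{l=1}^D\sqrt l\,c_{kl}\,\tilde c^{\,l}h_{l-1},\qquad Q=\|w^*\|^2.$$

Then $Q\ge I_f(\rho)/(8K)$, and $\mu(\hat w)=\langle\hat w,w^*\rangle/\tilde c$. Only the indicator in (8) causes bias, so $\|E\hat w-w^*\|$ is negligible. Orthonormality gives

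$$\mathrm{Var}\langle\hat w,w^*\rangle\lesssim DQ/n_1.$$

Mehler's formula states that

$$\sum_l a^lh_l(x)^2=(1-a^2)^{-1/2}e^{ax^2/(1+a)},\qquad 0<a<1.$$

With $a=D/(D+1)$ it yields $\sum_{l\le D}h_l(x)^2\lesssim\sqrt D\,e^{x^2/2}$. Integrating against $\varphi$ over $|x|\le L$ gives

$$E\|\hat w-E\hat w\|^2\lesssim LD^{3/2}/n_1.$$

Condition (9) implies $n_1Q\ge L^2D$. By the inequalities of Chebyshev and Markov, with probability $1-O(L^{-2})$,

$$\langle\hat w,w^*\rangle\ge Q/2,\qquad \|\hat w\|^2\lesssim L^2(Q+LD^{3/2}/n_1).$$

On this event,

$$\mu(\hat w)^2/\|\hat w\|^2\gtrsim L^{-6}\min\{I_f(\rho),\ n\rho^3I_f(\rho)^2\}.$$

By (9), the right side exceeds $16\eta^2/r^2$, which proves (14). A union bound over the $O(L)$ rounds finishes the proof. The last assertion of the theorem follows by taking $\rho=r$ in (9). ∎

### S2. Proof of Theorem 2

Choose $r\in[\delta,r_0]$ with $nr^2I_f(r)\le(sL)^{-C}$, and put

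$$\beta=L^2r,\qquad W=\sqrt s\,L^3r,\qquad M=\sqrt s\,L^2.$$

By (A4), $r^2\le B(sL)^{-C}$. For $C$ large we therefore have

$$MLW^\alpha=o(1),\qquad nM^2W^2\{1+I_f(r)\}=o(1). \tag{16}$$

With the secret $z$ we associate the index

$$\theta_z=\big(\sqrt{1-\beta^2\|z\|_0},\ \beta z^T,\ 0,\ldots,0\big)^T\in\Theta.$$

Its nonzero coordinates are at least $3\delta$. Estimation or selection at level $\delta$ therefore reveals $z$.

The reduction guesses $\|z\|_0$ uniformly from $\{0,\ldots,d\}$, and is correct with probability $1/s$. Given a correct guess, we simulate $n$ observations from (1) with index $\theta_z$, up to total variation $o(1)$. This will prove the theorem.

**Step 1: the predictors.** Let $(A,b)$ be an LWE sample and let $0<\Delta\le6Lr$. For each $j\le d$, draw $X'_j$ from the standard normal law conditioned on

$$\beta X'_j/\Delta=A_j\pmod1.$$

We have $\beta/\Delta\ge L/6$. By its Fourier series, a normal law with this standard deviation is negligibly far from uniform modulo one. Hence, given $\Delta$, the law of $X'$ is negligibly far from $N(0,I_d)$.

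Use $X'$ as coordinates $2,\ldots,s$ of $X$, and draw the other coordinates independently from $N(0,1)$. In this subsection and the next, write

$$t=X^T\theta_z=T+U,\qquad T=\theta_{z,1}X_1,\qquad U=\beta z^TX'.$$

The reduction knows $T$. Since $z$ has integer coordinates, it also knows

$$\Delta b=U+\Delta e\pmod\Delta. \tag{17}$$

The event $|U|>W$ has negligible probability.

**Step 2: the response.** For each observation, draw $\Delta\sim N(4Lr,2r^2)$ independently. Abort on the negligible event $\Delta\notin[2Lr,6Lr]$. Define

$$P_x(y)=\varphi(y-f(x)),\qquad \bar P(y)=\int P_{T+u}(y)\varphi_r(u)\,du,\qquad \chi=1_{[-2W,2W]}*\varphi_{\sqrt2r},$$

and

$$q_\Delta(y\mid u)=\bar P(y)+\sum_{j\in\mathbb Z}\chi(u+j\Delta)\{P_{T+u+j\Delta}(y)-\bar P(y)\}. \tag{18}$$

This function has period $\Delta$ in $u$ and integrates to one in $y$. The weights $\chi(u+j\Delta)$ sum to $O(M)$. Those with $|u+j\Delta|>3W$ have negligible sum.

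For $|y|\le L$ and $|x|\le3W$, condition (A3) gives $P_{T+x}(y)/P_T(y)=1+O(LW^\alpha)$. For other $x$ the ratio is at most $e^{CL}$. So also $\bar P(y)/P_T(y)=1+O(LW^\alpha)$. By (16), $q_\Delta$ is positive on $[-L,L]$. Its absolute integral outside this interval is negligible.

The reduction draws $Y$ from the normalized restriction of $q_\Delta(\cdot\mid\Delta b)$ to $[-L,L]$. By (17), periodicity and (A3),

$$\|q_\Delta(\cdot\mid\Delta b)-q_\Delta(\cdot\mid U)\|_1\lesssim M\big(|\Delta e|^\alpha+|\Delta e|/r\big)\le (np)^{-2}.$$

We may thus set all $e_i=0$, and treat $X$ as exactly Gaussian and independent of $\Delta$, at a total cost of $o(1)$. The simulated observations are then independent.

**Step 3: averaging over the period.** Fix $X$ with $|U|\le W$. With negligible $L^1$ error, we can make three replacements in turn:

- restrict (18) to $|j|\le3M$;
- replace $\chi(U)$ by one;
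- average over the untruncated normal law of $\Delta$.

The density of $Y$ given $X$ is therefore negligibly far from $P_t+H$, where

$$H(y)=\sum_{0<|j|\le3M}\int\chi(u)\,\varphi_{\sqrt2|j|r}(u-U-4jLr)\,\{P_{T+u}(y)-\bar P(y)\}\,du.$$

The function $\chi$ is an integral of normal densities of variance $2r^2$ with centers in $[-2W,2W]$. The product of one of these with the normal density in the $j$th term is a multiple of a normal density. Its variance is $2r^2j^2/(1+j^2)\in[r^2,2r^2]$, and its center lies in $[-13W,13W]$.

The $j$th weight function thus equals $\lambda_j*\varphi_r$, for a positive measure $\lambda_j$ of mass at most one. This measure gives negligible mass to the complement of $[-14W,14W]$. Consequently,

$$H(y)=\int P_x(y)\,\nu(dx),\qquad \nu=\sum_{0<|j|\le3M}\int\{N(T+u,r^2)-N(T,r^2)\}\,\lambda_j(du).$$

**Step 4: the remainder cannot be detected.** The measure $\nu$ has mass zero and total variation $O(M)$. Up to negligible mass, it is supported within $O(W)$ of $t$. For $k\le K$, up to negligible terms,

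$$\Big|\int f^k\,d\nu\Big|\lesssim M\int_{-14W}^{14W}|(S_rf^k)'(T+u)|\,du.$$

Also $\int|f-f(t)|^{K+1}\,d|\nu|\lesssim MW$, because $\alpha(K+1)\ge1$. Apply (12) with $a=f(t)$, and then the Cauchy–Schwarz inequality. This gives

$$\int\frac{H^2}{P_t}\lesssim M^2W\sum_{k\le K}\int_{-14W}^{14W}(S_rf^k)'(T+u)^2\,du+M^2W^2.$$

We have $WL=o(1)$ and $1-W^2\le\theta_{z,1}^2\le1$. On $[-L,L]$, the density of $T+u$ is therefore at most a constant times that of $N(0,1-r^2)$. The complement contributes negligibly, since $|(S_rf^k)'|\lesssim1/r$. By (3),

$$E\Big\{1(|U|\le W)\int H^2/P_t\Big\}\lesssim M^2W^2\{1+I_f(r)\}. \tag{19}$$

For any density $q$, comparison with the positive part of $P_t+H$ gives

$$\int(\sqrt q-\sqrt{P_t})^2\le2\|q-P_t-H\|_1+2\int H^2/P_t.$$

By (16) and (19), the squared Hellinger distance between a simulated and a true observation is $o(1/n)$. The two samples are therefore at total variation distance $o(1)$.

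**Step 5: the size of the circuit.** Recall that $r\ge(np)^{-1/\alpha}$. By (A3), a table of polynomial size gives $f$ on $[-2L,2L]$ to any required inverse polynomial accuracy. We build this table into the circuit. Every draw is one-dimensional and can be made to inverse polynomial accuracy in total variation at polynomial cost.

Running the given circuit on the simulated sample recovers $z$ with probability at least $(2/3-o(1))/s\ge 1/(2s)$. If $L=o(s^\kappa)$, every fixed power of $np$ is eventually below $2^{d^\kappa}$. A circuit of polynomial size would then contradict Hypothesis (LWE). ∎

### S3. Proof of Theorem 3

Put $\epsilon=(sL)^{-C}$. There is $r\in[\delta,r_0]$ such that

$$nr^2I_f(\rho)\le\epsilon(1+r\rho^{-3/2})\qquad\text{for all }\rho\in[r,r_0]. \tag{20}$$

Taking $\rho=r_0$ shows that $r^2\lesssim\epsilon$.

**A random link.** For the $O(L)$ integers $j\ge0$ with $\rho_j=2^{-j}\ge\delta$, put

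$$\sigma_j^2=L^{-2}\rho_j^2I_f(\rho_j/2)\lesssim L^{-2}\rho_j^{2\alpha}.$$

Let $F_j=\{2^j,\ldots,2^{j+1}-1\}$ if $\rho_j\ge2r$, and $F_j=\{2^j\}$ otherwise. With independent standard normal coefficients, define

$$G=\sum_jG_j,\qquad G_j(x)=\frac{\sigma_j}{\sqrt{|F_j|}}\sum_{l\in F_j}(\zeta_l\cos lx+\zeta_l'\sin lx).$$

We claim that $G\in\mathcal C(f)$ with probability $1-o(1)$. Bernstein's inequality for trigonometric polynomials gives $\|G_j'\|_\infty\le2^{j+1}\|G_j\|_\infty$. A Gaussian union bound on a grid then gives, with probability $1-o(1)$,

$$\|G_j\|_\infty\lesssim\sqrt L\,\sigma_j\lesssim L^{-1/2}\rho_j^\alpha\qquad\text{for all }j.$$

Summing these bounds shows that $G$, and every sum of its blocks, belongs to $\mathcal H$.

The term $k=1$ of $I_G(\min\{\rho_j,r_0\})$ is a nonnegative quadratic form $Q$ in the Gaussian coefficients. Its mean is at least $e^{-4}L^{-2}I_f(\rho_j/2)$. Any such form satisfies $Ee^{-xQ}\le(1+2xEQ)^{-1/2}$ for $x>0$, and hence $P(Q\le aEQ)\le\sqrt{ea}$. Take $a=e^4L^{-4}$ and a union bound over $j$. The monotonicity of $I_G$ and $I_f$ completes the proof of the claim.

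**Simulation.** Write $G=G^{(1)}+G^{(2)}+G^{(3)}$. The three parts contain the blocks with $\rho_j\ge r^{2/3}$, with $2r\le\rho_j<r^{2/3}$, and with $\rho_j<2r$, respectively. The last part has a period $\Delta\in[2\pi r,4\pi r]$.

Use $\theta_z$ and Step 1 of Section S2 with this $\Delta$. Draw $G$ once, and output

$$Y_i=G^{(1)}(T_i)+G^{(2)}(T_i)+G^{(3)}(T_i+\Delta b_i)+\varepsilon_i.$$

By (17) and the Hölder bound, the third term can be replaced by $G^{(3)}(t_i)$ at total variation cost $o(1)$.

We compare the result with $Y_i=G(t_i)+\varepsilon_i$. Given the predictors, $G^{(1)}$ and $G^{(3)}$, both response vectors are Gaussian with covariance at least the identity. Their Kullback–Leibler divergence is at most the squared Euclidean distance between the means plus the squared Frobenius distance between the covariances.

Since $EU^2\le sL^4r^2$, the first term has expectation at most

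$$Cn\,EU^2\sum_{\rho_j\ge r^{2/3}}\sigma_j^2\rho_j^{-2}\lesssim sL^3\epsilon,$$

by (20).

For the second term, let $\Gamma$ be the stationary covariance function of $G^{(2)}$. The two covariance matrices have the same diagonal. Off the diagonal, $T_i-T_{i'}$ has a bounded density modulo $2\pi$ and is independent of $U_i-U_{i'}$. By Parseval's identity and (20), the expectation is at most

$$Cn^2\,EU^2\int_0^{2\pi}(\Gamma')^2\lesssim n^2sL^4r^2\sum_{2r\le\rho_j<r^{2/3}}\sigma_j^4/\rho_j\lesssim sL\epsilon^2.$$

Both terms are $o(1)$. By Pinsker's inequality, the simulated sample is at total variation distance $o(1)$ from a sample with index $\theta_z$ and random link $G$. The given circuit therefore succeeds on it with probability at least $2/3-o(1)$. The conclusion follows as in Step 5 of Section S2. ∎

### S4. Proof of Theorem 4

We use the correlation method of [9], with a Hermite expansion as in [8].

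By (A4), there is $r\in[\delta,1/8]$ with $r^2I_f(r)\lesssim1/N_f(\delta)$. Indeed, if the maximum in (5) occurs above $1/8$, then $N_f(\delta)\lesssim1$ and we take $r=1/8$. Put $\rho=4r$ and $d=s-1$.

Choose a prime $q$ between $(p-1)/(2d)$ and $(p-1)/d$. Then $q\ge\max\{d,\sqrt{p/2}\}$. Consider the graphs, over $d$ fixed points, of the polynomials of degree at most $m$ over $\mathbb F_q$. Their normalized indicators form a set $\mathcal V$ of $q^{m+1}$ unit vectors in $\mathbb R^{p-1}$. Each is $d$-sparse, and distinct ones have inner product in $[0,m/d]$.

Put $\theta_v=(\sqrt{1-\rho^2},\rho v^T)^T\in\Theta$. No unit vector estimates two of these indices at level $\delta$.

**Correlations.** The law of $(X_1,Y)$ is the same for all $v$. Let $P_0$ retain this law and make the other predictors independent of it. Let $\Lambda_v$ be the likelihood ratio of the model with index $\theta_v$ with respect to $P_0$. Write

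$$t=\sqrt{1-\rho^2}X_1+\rho\xi,\qquad \bar f=E\{f(t)\mid X_1\},\qquad \bar P(y)=E\{\varphi(y-f(t))\mid X_1\}.$$

If $v^Tv'=x$, expansion in $\xi$ gives

$$E_0(\Lambda_v-1)(\Lambda_{v'}-1)=\sum_{j\ge1}x^j\,E\int\frac{[E\{h_j(\xi)\varphi(y-f(t))\mid X_1\}]^2}{\bar P(y)}\,dy.$$

Jensen's inequality gives $\bar P(y)\ge c\,\varphi(y-\bar f)$, so (12) applies with $a=\bar f$. By (4), the terms with $k\le K$ contribute at most

$$C\sum_{k\le K}\sum_l c_{kl}^2\{(1-\rho^2+x\rho^2)^l-(1-\rho^2)^l\}.$$

By Bessel's inequality and (A3), the other terms contribute at most

$$Cx\sum_{k>K}E(f(t)-\bar f)^{2k}/k!\lesssim x\rho^2.$$

For $x=1$ the total is $O(1)$. For $0\le x\le m/d\le1/4$, the mean value theorem bounds it by

$$Cx\rho^2\{I_f(\rho\sqrt{1-x})+1\}\lesssim xr^2I_f(r).$$

This is at most $1/(4n)$ when the constant $c$ in the theorem is small enough.

**Counting.** Answer each query $\psi$ with its mean $\pi_0$ under $P_0$. Suppose this answer is inadmissible under $\theta_v$, where the mean is $\pi_v$. Then

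$$\mathrm{Var}_0\psi\le\pi_v(1-\pi_v)+|\pi_v-\pi_0|\le2n(\pi_v-\pi_0)^2.$$

Let $\mathcal B$ be a set of such $v$ on which $\pi_v-\pi_0$ has a fixed sign. The Cauchy–Schwarz inequality gives

$$\frac{|\mathcal B|^2}{2n}\le E_0\Big\{\sum_{v\in\mathcal B}(\Lambda_v-1)\Big\}^2\le C|\mathcal B|+\frac{|\mathcal B|^2}{4n}.$$

So each query excludes at most $Cn$ members of $\mathcal V$.

Fix the random seed of an algorithm that makes $J$ queries. It returns the same vector for all members not excluded, and that vector is correct for at most one of them. For uniformly random $v$, its success probability is therefore at most $(CnJ+1)/q^{m+1}$. Requiring this to be at least $2/3$ proves the theorem. ∎
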